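\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{geometry}

\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A short complexity proof for two-metric projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\section{Abstract}
Two-metric projection is a classical way to use curvature information in bound-constrained optimization.
Wu and Xie showed that a scaled form of the method reaches an approximate first-order point of a nonconvex problem in $\mathcal{O}(\epsilon^{-2})$ iterations.
We give a short proof of their theorem.
It rests on one observation: the decrease demanded by the line search is nondecreasing in the stepsize, and exactly linear for small stepsizes.
The proof needs no bound on the gradients, and it supplies a missing term without which their explicit iteration count can fail.
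We then adapt it to show that the unscaled method also needs only $\mathcal{O}(\epsilon^{-2})$ iterations.

\section{Introduction}

This note concerns the two-metric projection method of Bertsekas \cite{B82} (see also \cite{GB84}) for the problem
\begin{equation}\label{opt}
    \min \; f(x) \quad \mbox{subject to} \quad x \geq 0,
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ has an $L$-Lipschitz gradient and $f(x)\geq f_{\mathrm{low}}$ for all $x\geq 0$.
Wu and Xie \cite{WX24} state, without proof, an $\mathcal{O}(\epsilon^{-3})$ iteration bound for this method.
Their main result \cite[Theorem 2]{WX24} is an explicit $\mathcal{O}(\epsilon^{-2})$ bound for a scaled variant.
This is the best order a first-order method can attain even without constraints \cite{CDHS20}.
Complexity bounds for related Newton-type algorithms, which take different steps, appear in \cite{SR24,XW24}.\footnote{As we recall it, an early preprint version of \cite{XW24} also announced an $\mathcal{O}(\epsilon^{-2})$ bound for a scaled variant. We have not been able to compare with that text. The current version describes the complexity of two-metric projection as ongoing work.}

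The proof in \cite{WX24} is the only one we know for their theorem.
It estimates both terms of the descent inequality separately on the nearly active and the free variables, and then distinguishes three cases according to where the residual is concentrated.
We prove the theorem with a single estimate on the whole vector and no splitting of the residual (Theorem~\ref{thm:scaled}).
The only outside result we use is the descent inequality \cite[Lemma 1.2.3]{N04}:
\begin{equation}\label{descent}
    f(x)-f(x-d)\geq \nabla f(x)^Td-\frac{L}{2}\|d\|^2, \quad \forall x,d\in\mathbb{R}^n.
\end{equation}

The statement in \cite{WX24} needs one correction.
Its constant overlooks that stepsizes never exceed $1$, and the printed count can fail when the matrices $D_k$ below are very small (Example~\ref{ex}).
Our bound holds for all parameter values.
It is at most a quarter of the printed count wherever the original argument is valid (Corollary~\ref{cor}).
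Finally, Theorem~\ref{thm:unscaled} improves the bound for the unscaled method to $\mathcal{O}(\epsilon^{-2})$; it is not needed for the main proof.

\section{First-order optimal point}
Superscripts denote components and $\|\cdot\|$ is the Euclidean norm.
For $x\geq0$, let $S(x)$ be the diagonal matrix with
\[
    S(x)[i,i]=\begin{cases}\min\{x^i,1\} & \text{if } \nabla_i f(x)>0,\\ 1 & \text{otherwise.}\end{cases}
\]
A feasible point $x$ is stationary for \eqref{opt} exactly when $S(x)\nabla f(x)=0$.

\subsection{Approximate first-order optimal points}
We use the relaxation of this condition given in \cite{WX24}.

\begin{definition}\label{def}
    Let $\epsilon>0$. A point $x\geq0$ is called $\epsilon$-1o if $\|S(x)\nabla f(x)\|\leq\epsilon$ and $\nabla_i f(x)\geq-\epsilon$ for every $i$.
\end{definition}

The first inequality implies the second, because $S(x)$ leaves negative components of the gradient unchanged.

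\section{Two-metric projection}
We recall the setting of \cite{B82,WX24}.
Let $\mathcal{P}$ be the projection onto the nonnegative orthant, and fix a positive definite diagonal matrix $M$.
At an iterate $x_k\geq0$, put $g_k\triangleq\nabla f(x_k)$, $S_k\triangleq S(x_k)$ and
\[
    \epsilon_k\triangleq\min\{\epsilon,\|x_k-\mathcal{P}(x_k-Mg_k)\|\},\qquad
    I_k^+\triangleq\{i\mid x_k^i\leq\epsilon_k,\ g_k^i>0\}.
\]
Let $I_k^-$ be the complement of $I_k^+$.
The method chooses a symmetric matrix $D_k$ with
\begin{equation}\label{Dk}
    \lmin I\preceq D_k\preceq\lmax I,\qquad D_k[i,j]=0\quad\forall i\in I_k^+,\ j\neq i,
\end{equation}
where $0<\lmin\leq\lmax$ do not depend on $k$. The direction is
\[
    p_k\triangleq S_kD_kS_kg_k\quad\text{(scaled method)}\qquad\text{or}\qquad p_k\triangleq D_kg_k\quad\text{(unscaled method)}.
\]
For $\alpha>0$, the trial point is $x_k(\alpha)\triangleq\mathcal{P}(x_k-\alpha p_k)$.
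The displacement $d_k(\alpha)\triangleq x_k-x_k(\alpha)$ satisfies
\begin{equation}\label{disp}
    d_k^i(\alpha)=\min\{x_k^i,\alpha p_k^i\},\qquad |d_k^i(\alpha)|\leq\alpha|p_k^i|.
\end{equation}
The line search compares the actual decrease with the predicted decrease
\begin{equation}\label{q}
    q_k(\alpha)\triangleq\alpha\sum_{i\in I_k^-}g_k^ip_k^i+\sum_{i\in I_k^+}g_k^id_k^i(\alpha).
\end{equation}

\begin{algorithm}[ht]
    \SetAlgoLined
    \KwIn{$\epsilon>0$, $\sigma,\beta\in(0,1)$ and $x_0\geq0$. Set $k=0$.}
    \While{$\|S_kg_k\|>\epsilon$}
    {
        Choose $D_k$ satisfying \eqref{Dk} and form $p_k$.

        Let $m_k$ be the least integer $m\geq0$ with $f(x_k)-f(x_k(\beta^m))\geq\sigma q_k(\beta^m)$.

        Set $\alpha_k=\beta^{m_k}$ and $x_{k+1}=x_k(\alpha_k)$, and increase $k$ by one.
    }
    \KwOut{$x_k$}
    \caption{Two-metric projection, scaled or unscaled}\label{alg}
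\end{algorithm}

Any output of Algorithm~\ref{alg} is $\epsilon$-1o, by the comment after Definition~\ref{def}.
It remains to show that each line search ends and to count the iterations.
We write $\Delta\triangleq f(x_0)-f_{\mathrm{low}}$.

\section{Scaled two-metric projection}
The main theorem takes the following form.

\begin{theorem}\label{thm:scaled}
    Run Algorithm~\ref{alg} with $p_k=S_kD_kS_kg_k$ and any $\epsilon>0$.
    Then every $m_k$ is finite, and an $\epsilon$-1o point is returned after at most
    \[
        \frac{C\Delta}{\sigma\beta\lmin\epsilon^2}\quad\text{iterations, where}\quad
        C\triangleq\max\left\{\lmax\epsilon,\ \frac{L\lmax}{2(1-\sigma)},\ \beta\right\}.
    \]
\end{theorem}

\begin{proof}
    Fix an iteration and drop the index $k$, except on $m_k$ and $\alpha_k$.
    Put $v\triangleq Sg$, so that $\|v\|>\epsilon$, and let $\bar\alpha\triangleq\epsilon/(C\|v\|)<1/C$.
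    Since $p=SDv$, $\|S\|\leq1$ and $D^2\preceq\lmax D$,
    \begin{equation}\label{gp}
        g^Tp=v^TDv\geq\lmin\|v\|^2,\qquad \|p\|^2\leq\|Dv\|^2\leq\lmax\, g^Tp.
    \end{equation}

    Let $0<\alpha\leq\bar\alpha$.
    If $g^i>0$, then $S[i,i]\leq x^i$, so $\alpha p^i\leq\bar\alpha\lmax\|v\|\,x^i\leq x^i$ and $d^i(\alpha)=\alpha p^i$.
    This covers every $i\in I^+$.
    The other indices have $g^i\leq0$ and $d^i(\alpha)\leq\alpha p^i$. Hence
    \begin{equation}\label{linear}
        q(\alpha)=\alpha g^Tp\leq g^Td(\alpha).
    \end{equation}
    By \eqref{descent}, \eqref{disp}, \eqref{gp} and \eqref{linear},
    \[
        f(x)-f(x(\alpha))\geq\alpha g^Tp-\frac{L\alpha^2}{2}\|p\|^2
        \geq\Big(1-\frac{L\lmax\alpha}{2}\Big)q(\alpha)\geq\sigma q(\alpha).
    \]
    Thus $m_k$ is finite. Moreover $\alpha_k\geq\beta\bar\alpha$, since either $\alpha_k/\beta$ was rejected or $\alpha_k=1\geq\beta/C$.

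    The matrix $SDS$ is positive semidefinite and block diagonal, its blocks being $I^-$ and the single indices of $I^+$.
    So $\sum_{i\in I^-}g^ip^i\geq0$, and $p^i\geq0$ for $i\in I^+$.
    By \eqref{disp} and \eqref{q}, $q$ is therefore nondecreasing on $(0,\infty)$, and
    \[
        f(x)-f(x(\alpha_k))\geq\sigma q(\alpha_k)\geq\sigma q(\beta\bar\alpha)
        \overset{\eqref{linear}}{=}\sigma\beta\bar\alpha\,g^Tp
        \overset{\eqref{gp}}{\geq}\frac{\sigma\beta\lmin\epsilon\|v\|}{C}
        >\frac{\sigma\beta\lmin\epsilon^2}{C}.
    \]
    These decreases sum to at most $\Delta$, which gives the bound. \qed
\end{proof}

\begin{remark}
    Several ingredients come from earlier work.
    The estimates \eqref{gp} and the bound on $p^i/x^i$ are used in \cite{WX24}, but only on $I^-$.
    The sign argument for $g^i\leq0$ goes back to \cite{B82}.
    Scaling by the distance to the bound according to the sign of the gradient is the affine-scaling idea of \cite{CL96}, and monotonicity along a projection arc is a familiar tool for gradient projection \cite{CM87,GB84}.

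    The simplification comes from applying the bound on $p^i/x^i$ to $I^+$ as well.
    This gives the identity in \eqref{linear}, in which the partition no longer appears.
    Monotonicity then lets us evaluate $q$ at $\beta\bar\alpha$, so we never ask which components the accepted step sends to the boundary.
    Keeping $\|v\|$ in $\bar\alpha$ removes the need for a gradient bound.
\end{remark}

\subsection{The constant of Wu and Xie}
Theorem 2 of \cite{WX24} assumes in addition that $\epsilon<1$ and that $\|g_k\|\leq G$ for all $k$.
It gives the iteration count
\[
    N_0\triangleq\left\lceil\frac{C_0\Delta}{\sigma\beta\lmin\epsilon^2}\right\rceil,\qquad
    C_0\triangleq\max\left\{4\lmax G,\ \frac{2L\lmax}{1-\sigma},\ 2\beta\lmin\right\}.
\]

\begin{corollary}\label{cor}
    If $\|g_k\|\leq G$ for all $k$, then Theorem~\ref{thm:scaled} holds with $\max\{C_0/4,\beta\}$ in place of $C$.
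    In particular, the scaled method takes at most $N_0$ iterations if $C_0\geq\beta$, and at most $N_0/4$ if $C_0\geq4\beta$.
\end{corollary}

\begin{proof}
    If any iteration is performed, then $\epsilon<\|S_0g_0\|\leq G$, so $C\leq\max\{C_0/4,\beta\}$. \qed
\end{proof}

The proof in \cite{WX24} tacitly assumes $C_0>4\beta$.
Indeed, its inequality (21) asserts that
\[
    \alpha_k>\beta\min\left\{\frac{1}{\lmax G},\frac{2(1-\sigma)}{L\lmax}\right\}.
\]
The right-hand side is at least $4\beta/C_0$, while $\alpha_k\leq1$.
The next example shows that our weaker condition $C_0\geq\beta$ cannot be dropped, or even relaxed to $C_0\geq c\beta$ with a constant $c<1$.

\begin{example}\label{ex}
    Take $n=1$, $f(x)=x$, $f_{\mathrm{low}}=0$, $G=1$, $L=1-\sigma$ and $D_k=\lmin=\lmax=\lambda$.
    Then $C_0=4\lambda$, and $N_0=\lceil4x_0/(\sigma\beta\epsilon^2)\rceil$ does not depend on $\lambda$.
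    Each step has length at most $\lambda$, and for $\epsilon<1$ the method cannot stop while $x_k\geq1$.
    So it needs at least $(x_0-1)/\lambda$ iterations.
    For $\sigma=\beta=\epsilon=1/2$, $x_0=2$ and $\lambda=10^{-3}$, this is $1000$, whereas $N_0=128$.

    More generally, given $c\in(0,1)$, let $\lambda=c\beta/4$ and choose $\sigma,\epsilon\in(0,1)$ with $\sigma\epsilon^2>c$.
    Then $C_0=c\beta$, and the number of iterations is at least $4(x_0-1)/(c\beta)$, which exceeds $N_0$ for large $x_0$.
\end{example}

\section{Generalize the proof for the unscaled method}
The scaling is introduced in \cite{WX24} because the guaranteed stepsize of the unscaled method is only of order $\epsilon$.
However, the stepsize can be that small only when the gradient on $I_k^-$ is large.
As in Theorem~\ref{thm:scaled}, the large gradient compensates for the short step.

\begin{theorem}\label{thm:unscaled}
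    Run Algorithm~\ref{alg} with $p_k=D_kg_k$ and any $\epsilon>0$.
    Assume that $\|g_k\|\leq G$ for all $k$, where $G>0$, and put
    \[
        \kappa\triangleq\min\Big\{1,\ \frac1G,\ \lmin,\ \min_i M[i,i]\Big\},\qquad
        C'\triangleq\max\left\{\frac{\lmax}{\kappa},\ \frac{L\lmax}{2(1-\sigma)}\right\}.
    \]
    Then every $m_k$ is finite, and an $\epsilon$-1o point is returned after at most $C'\Delta/(\sigma\beta\kappa\epsilon^2)$ iterations.
\end{theorem}

\begin{proof}
    Fix an iteration and drop $k$, except on $m_k$, $\alpha_k$ and $\epsilon_k$.
    Let $\bar g$, $\bar p$ and $\bar D$ be the restrictions of $g$, $p$ and $D$ to $I^-$, so that $\bar p=\bar D\bar g$. Put
    \[
        v\triangleq Sg,\qquad
        \rho\triangleq\Big(\|\bar g\|^2+\sum_{i\in I^+}(v^i)^2\Big)^{1/2}\geq\|v\|>\epsilon,\qquad
        \bar\alpha\triangleq\frac{\epsilon}{C'\rho}<\frac{1}{C'}\leq1.
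    \]
    If $g^i>0$, then $0\leq v^i\leq g^i$ and $\kappa v^i\leq\kappa Gx^i\leq x^i$. Hence
    \begin{equation}\label{min}
        \min\{x^i,\alpha\kappa g^i\}\geq\alpha\kappa v^i\qquad\text{whenever } g^i>0 \text{ and } 0<\alpha\leq1.
    \end{equation}
    The $i$th component of $x-\mathcal{P}(x-Mg)$ is $\min\{x^i,M[i,i]g^i\}$.
    Its absolute value is at least $\kappa|v^i|$, by \eqref{min} if $g^i>0$ and because $v^i=g^i$ otherwise.
    Thus $\epsilon_k\geq\kappa\epsilon$.
    Since $p^i\geq\kappa g^i$ on $I^+$, \eqref{min} also gives
    \begin{equation}\label{qlow}
        q(\alpha)\geq\alpha\kappa\|\bar g\|^2+\alpha\kappa\sum_{i\in I^+}g^iv^i\geq\alpha\kappa\rho^2,\qquad 0<\alpha\leq1.
    \end{equation}

    Now let $0<\alpha\leq\bar\alpha$. We check acceptance block by block, as is done in \cite{WX24} for the scaled method.
    If $i\in I^-$ and $g^i>0$, then
    \[
        \alpha p^i\leq\bar\alpha\lmax\rho\leq\kappa\epsilon\leq\epsilon_k<x^i,
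    \]
    so $d^i(\alpha)=\alpha p^i$.
    The other indices of $I^-$ have $g^i\leq0$ and $d^i(\alpha)\leq\alpha p^i$.
    Hence $g^Td(\alpha)\geq q(\alpha)$.
    Also $\|\bar p\|^2\leq\lmax\bar g^T\bar p$, and $0\leq d^i(\alpha)\leq\alpha\lmax g^i$ on $I^+$.
    With \eqref{disp}, these give $\|d(\alpha)\|^2\leq\alpha\lmax q(\alpha)$. By \eqref{descent},
    \[
        f(x)-f(x(\alpha))\geq\Big(1-\frac{L\lmax\alpha}{2}\Big)q(\alpha)\geq\sigma q(\alpha).
    \]
    So $m_k$ is finite and $\beta\bar\alpha\leq\alpha_k\leq1$.
    By \eqref{qlow}, the iteration lowers $f$ by at least
    \[
        \sigma\beta\bar\alpha\kappa\rho^2=\frac{\sigma\beta\kappa\epsilon\rho}{C'}>\frac{\sigma\beta\kappa\epsilon^2}{C'}.
    \]
    These decreases sum to at most $\Delta$. \qed
\end{proof}

\section{Conclusion}
For small stepsizes, the line search of the scaled two-metric projection method demands the same decrease as the ordinary Armijo rule, and for larger stepsizes the demand can only grow.
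These two facts reduce the theorem of Wu and Xie to the usual argument for unconstrained descent, with a corrected constant and without a gradient bound.
When the gradients are bounded, the original method of Bertsekas has the same $\mathcal{O}(\epsilon^{-2})$ complexity.

\end{document}
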